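# Finite Termination and Polynomial Convergence of Entropy-Regularized Softmax Policy Gradient via Large Stepsizes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the vanilla *softmax policy gradient* (PG) method for entropy-regularized Markov decision processes with $S$ states, $A$ actions, effective horizon $H$, and temperature $\tau$. Existing global guarantees depend on the smallest action probability along the run, which can be exponentially small in $1/\tau$. We show that the scalar stepsize alone can remove this dependence. From almost every initialization, $S(A-1)+2$ positive stepsizes take PG *exactly* to the optimal policy, or to any other prescribed softmax policy. An explicit rule, which uses only quantities evaluated along the run, finds an $\varepsilon$-optimal policy in $\widetilde O(SAH)$ steps, a number that does not depend on $\tau$.

We also give instances on which exact termination takes at least $S(A-1)$ steps under any stepsizes, so the first count is optimal up to *two steps*. When stepsizes are slightly imprecise, rules that take only short steps can need exponentially many iterations.

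Finally, finite termination extends to other entropy-regularized objectives and to Markov games.

## 1 Introduction

Policy gradient methods train a policy by ascending its value, commonly with a softmax parameterization and an entropy bonus (Williams and Peng, 1991). We consider the basic iteration

$$\theta_{t+1}:=\theta_t+\eta_t\nabla J(\theta_t),\qquad t\ge0,\tag{PG}$$

where $\theta_t$ are the logits, $J$ is the entropy-regularized value, and $\eta_t>0$ is one scalar shared by all states and actions.

With a small constant stepsize, (PG) converges linearly (Mei et al., 2020; Liu et al., 2024). However, the rate degrades with the smallest action probability along the trajectory. The optimal policy itself can have probabilities below $e^{-1/\tau}$, so these bounds are exponential in the worst case. Known polynomial guarantees change the method: they precondition the gradient (Cen et al., 2022), replace the regularizer (Agarwal et al., 2021), or replace the softmax as well (Labbi et al., 2026).

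Without regularization, Li et al. (2023) proved that small constant stepsizes can need exponentially many iterations. They left open the effect of entropy regularization and the possible benefit of adaptive learning rates. We address the question in which these two meet: *can any choice of stepsizes make entropy-regularized softmax PG converge in polynomially many iterations?*

### 1.1 Our results

Consider a Markov decision process (MDP) with $S$ states, $A\ge2$ actions, transitions $P$, rewards $r$, discount $\gamma\in[0,1)$, and initial distribution $\mu$. Let $H:=1/(1-\gamma)$. For a policy $\pi$, define

$$V^\pi(s):=\mathbb E\Big[\sum_{k\ge0}\gamma^k\big(r(s_k,a_k)-\tau\ln\pi(a_k|s_k)\big)\Big|\,s_0=s\Big],\qquad Q^\pi:=r+\gamma PV^\pi,$$

and $D^\pi(s):=\sum_{k\ge 0}\gamma^k\Pr_{s_0\sim\mu}(s_k=s)$. Let $\pi_\theta(a|s)\propto e^{\theta(s,a)}$ and $J(\theta):=\langle\mu,V^{\pi_\theta}\rangle$. With $\pi=\pi_\theta$, the gradient $g:=\nabla J$ is (Mei et al., 2020)

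$$g(\theta)(s,a)=D^\pi(s)\,\pi(a|s)\big(Q^\pi(s,a)-\tau\ln\pi(a|s)-V^\pi(s)\big).\tag{1}$$

The optimal policy is $\pi^*\propto\exp(Q^*/\tau)$, and its value is $V^*$.

Each row $g(\theta)(s,\cdot)$ sums to zero, and shifting a row of $\theta$ does not change the policy. We therefore work in the space $\Theta$ of arrays with zero row sums, which has dimension $n:=S(A-1)$.

**Assumption 1.1.** Rewards lie in $[0,1]$, $0<\tau\le1$, $\mu_{\min}:=\min_s\mu(s)>0$, and gradients are exact.

Our contributions are as follows.

**Finite termination and polynomial convergence.** We answer the question affirmatively. From almost every initialization, $n+2$ positive stepsizes lead (PG) to any prescribed point of $\Theta$. These stepsizes depend on the MDP. We then give an explicit rule that sees the MDP only through the factors $D^\pi$ and $Q^\pi$ of (1) at its own iterates. It needs $\widetilde O(SAH)$ steps, keeps the logits polynomially bounded, and requires only logarithmically many significant bits per stepsize.

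**Lower bounds.** On some MDPs, fewer than $n$ steps cannot reach the optimum from almost any initialization. We also prove an exponential separation between short and long steps when the stepsizes carry a small relative error.

**Other objectives and games.** The termination proof uses little about MDPs. It applies to analytic objectives with an entropy bonus and to simultaneous gradient play.

### 1.2 Related works

**Softmax policy gradient.** Agarwal et al. (2021) proved asymptotic convergence without regularization, and Mei et al. (2020) proved rates with and without it. Liu et al. (2024) enlarged the range of admissible constant stepsizes, and Chen et al. (2026) proved linear convergence beyond tabular MDPs. For the unregularized objective, Mei et al. (2021) and Liu et al. (2024) analyzed adaptive stepsizes, with rates that still depend on probabilities along the trajectory. Our step counts contain no such quantity.

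**Natural policy gradient.** Entropy-regularized natural PG includes soft policy iteration as a special case and converges in $\widetilde O(H)$ steps (Cen et al., 2022). Our rule reproduces one step of soft policy iteration by $SA+2$ vanilla steps. To accumulate the errors, we use the standard analysis of approximate policy iteration (Bertsekas and Tsitsiklis, 1996).

**Large stepsizes.** On an $n$-dimensional strongly convex quadratic, gradient descent terminates in $n$ steps if the stepsizes are the reciprocal eigenvalues. This is classical; see Young (1953) for the underlying polynomial viewpoint. Theorem 2.1 is a global counterpart for a nonconcave objective. Our steps rescale an exponentially small gradient to a very large length, a device that Zhang et al. (2025) used to obtain an accuracy-independent step count in logistic regression. The instance in Theorem 3.2 has widely separated curvatures, as in the multiscale problems of Kelner et al. (2022).

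## 2 Entropy-Regularized MDPs

Throughout, $\|\cdot\|$ is the maximum norm.

### 2.1 Convergence of PG with large stepsizes

**Theorem 2.1 (Finite termination).** *Under Assumption 1.1, the following holds for Lebesgue-almost every $\theta_0\in\Theta$. For every $y\in\Theta$, there are positive stepsizes for which (PG) satisfies $\theta_{n+2}=y$. In particular, (PG) can reach $\pi^*$ exactly in $S(A-1)+2$ steps.*

The count does not depend on $\gamma$, $\tau$, $\mu$, or the size of $\theta_0$. Some initializations must be excluded, since duplicate actions with equal logits keep equal logits forever.

The next theorem does not require knowledge of the rewards or transitions.

**Theorem 2.2 (An explicit adaptive rule).** *Under Assumption 1.1, let $\varepsilon,\alpha\in(0,1)$. Run the rule of Section 2.4, which starts from a small random perturbation of the uniform policy, with a sufficiently large parameter*
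$$R=\mathrm{poly}(S,A,H,1/\tau,1/\mu_{\min},1/\varepsilon,1/\alpha).$$
*With probability at least $1-\alpha$,*
$$\|V^*-V^{\pi_{\theta_T}}\|\le\varepsilon\qquad\text{for}\quad T=(SA+2)\Big\lceil H\ln\frac{2H(1+\ln A)}{\varepsilon}\Big\rceil,$$
*and $\|\theta_t\|\le R^{16}$ for all $t\le T$. This remains true if each stepsize has an arbitrary relative error of at most $R^{-50}$.*

**The role of instability.** Both theorems use three kinds of steps.

1. A *launch* overshoots so far that the policy becomes nearly deterministic.
2. There the entropy dominates the rewards, and the gradient concentrates on the top two actions of one state. An *exchange* moves the top action to any very negative logit we choose. A sequence of exchanges sets all coordinates, one at a time.
3. We choose these logits so that one further step, the *landing*, returns all of them to the target simultaneously.

The value can fall substantially along the way.

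### 2.2 Comparisons with prior results

Table 1 summarizes the guarantees. Here $c:=\inf_t\min_{s,a}\pi_{\theta_t}(a|s)$, and the first row omits polynomial factors in the other parameters.

**Table 1.** Step complexities for entropy-regularized MDPs.

| direction | stepsizes | steps |
|---|---|---|
| gradient | constant (Mei et al., 2020; Liu et al., 2024) | $\mathrm{poly}(1/c)\ln(1/\varepsilon)$ |
| natural gradient | constant (Cen et al., 2022) | $\widetilde O(H)$ |
| gradient | **adaptive (Theorem 2.2)** | $\widetilde O(SAH)$ |
| gradient | **chosen knowing the MDP (Theorem 2.1)** | $\le n+2$ for $\varepsilon=0$ |
| gradient | **arbitrary (Theorem 3.1)** | $\ge n$ for $\varepsilon=0$ |

**A constant stepsize.** Suppose two actions have the same transitions and rewards $0$ and $1$. Then every convergent run has $c\le e^{-1/\tau}$. Approximating the unregularized problem to accuracy $\varepsilon$ calls for $\tau$ of order $\varepsilon/(H\ln A)$, which makes the first row exponential in $H/\varepsilon$. The count in Theorem 2.2 is unaffected by this choice.

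**Natural gradient.** Natural PG remains faster than our explicit rule by a factor of about $SA$. Our results show that the stepsize can substitute for preconditioning at this cost.

### 2.3 Proof of Theorem 2.1

Let $U:=H(1+\tau\ln A)/\tau$. The parameter $R$ always exceeds $S$, $A$, $H$, $U$, $1/(\tau\mu_{\min})$, and a large absolute constant. Set $B:=R^{14}$. The notation $O(\cdot)$ hides only absolute constants.

Put $v^\pi:=\tau D^\pi$ and $u^\pi:=Q^\pi/\tau$. Since $V^\pi(s)$ is the $\pi$-average of $Q^\pi-\tau\ln\pi$, equation (1) becomes

$$g(\theta)(s,a)=v^\pi(s)\sum_b\pi(a|s)\pi(b|s)\big[\theta(s,b)-\theta(s,a)+u^\pi(s,a)-u^\pi(s,b)\big].\tag{2}$$

For all policies, including deterministic ones, Appendix A.1 shows that

$$\frac1R\le v^\pi\le R,\qquad 0\le u^\pi\le R,\qquad \|v^\pi-v^{\pi'}\|+\|u^\pi-u^{\pi'}\|=O\Big(R^2\sqrt{\mathrm{dist}(\pi,\pi')}\Big),\tag{3}$$

where $\mathrm{dist}(\pi,\pi'):=\max_s\|\pi(\cdot|s)-\pi'(\cdot|s)\|_1$.

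For a point of $\Theta$, let $x_1(s)\ge\dots\ge x_A(s)$ be the sorted entries of row $s$. The first two actions are the *leader* and the *runner-up*, and $x_1(s)-x_2(s)$ is the *lead* of $s$. The point is *$\Lambda$-clear* if some state $s$, called *active*, satisfies three conditions:

- its lead is at least $\Lambda$;
- every other lead exceeds its lead by at least $\Lambda$;
- if $A\ge3$, then $x_2(s)-x_3(s)\ge\Lambda$.

For such a point $\theta$, let $d(\theta)$ equal $+1$ at the runner-up of $s$, $-1$ at the leader of $s$, and $0$ elsewhere.

**Lemma 2.3 (The gradient near a deterministic policy).** *Suppose $\|\theta\|\le R^{16}$ and every lead is at least $R^2$. Let $\sigma$ be the deterministic policy that plays the leaders. For $a\ne\sigma(s)$, put*
$$\Gamma(s,a):=\theta(s,\sigma(s))-\theta(s,a),\qquad \Delta(s,a):=u^\sigma(s,a)-u^\sigma(s,\sigma(s)).$$
*Then*
$$g(\theta)(s,a)=v^\sigma(s)\,e^{-\Gamma(s,a)}\big(\Gamma(s,a)+\Delta(s,a)\big)\big(1+O(e^{-R})\big).\tag{4}$$
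*If $\theta$ is $R^2$-clear, then $g(\theta)/\|g(\theta)\|=d(\theta)+O(e^{-R})$.*

*Proof.* The non-leaders of a state have total probability at most $Re^{-R^2}$, and $\pi(a|s)=e^{-\Gamma(s,a)}\pi(\sigma(s)|s)$. In (2), the bracket for $b=\sigma(s)$ is at least $R^2-R$, and all other brackets are $O(R^{16})$. Keeping only this term and replacing the leader's probability by $1$ causes relative error $O(e^{-R})$. By (3), so does replacing $v^\pi,u^\pi$ by $v^\sigma,u^\sigma$. This proves (4).

Now let $\theta$ be $R^2$-clear with active lead $\Gamma_0$. By (4), the entry of the active runner-up is at least $e^{-\Gamma_0}$. Every other non-leader has $\Gamma\ge\Gamma_0+R^2$, so its entry is $O(R^{17}e^{-\Gamma_0-R^2})$. The leaders' entries are determined by the zero row sums. ∎

An *exchange of length $\ell$* at a clear point $\xi$ replaces it by $\xi+\ell\, d(\xi)$. A *plan* is a sequence $\xi_0,\dots,\xi_k$ obtained by $k\le R^2$ exchanges with lengths $\ell_t\in(0,R^{16}]$, in which $\xi_0,\dots,\xi_{k-1}$ are $2R^2$-clear and have norm at most $R^{16}/2$. We *execute* the plan by running (PG) from $\xi_0$ with $\eta_t=\ell_t/\|g(\theta_t)\|$.

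**Lemma 2.4 (Execution).** *Executing a plan gives $\|\theta_t-\xi_t\|\le R^{-30}$ for all $t\le k$, even with relative stepsize errors up to $R^{-50}$.*

*Proof.* If $\|\theta_t-\xi_t\|\le1$, then $\theta_t$ is $R^2$-clear and $d(\theta_t)=d(\xi_t)$. By Lemma 2.3, the next step increases the distance by at most $R^{16}(R^{-50}+O(e^{-R}))\le2R^{-34}$. There are at most $R^2$ steps. ∎

To construct plans, we must exclude ties. For $1\le j\le A-1$, define

$$L_j(s):=x_1(s)+\dots+x_j(s)-x_{j+1}(s).$$

Let $\mathrm{sep}_k(\xi)$ be the minimum of all gaps $x_i(s)-x_{i+1}(s)$ and all differences $|L_j(s)-L_j(s')|$ with $s\ne s'$ and $j\le k$. This function is positively homogeneous and $2(k+1)$-Lipschitz.

**Lemma 2.5 (Sweep).** *Suppose $\|\xi\|\le R^{12}$ and $\mathrm{sep}_{A-1}(\xi)\ge R^3$. Let $\sigma(s)$ be the action with the smallest logit in row $s$. Let $z\in\Theta$ satisfy*
$$\sum_{a\ne\sigma(s)}|z(s,a)+B|\le R\qquad\text{for every }s.\tag{5}$$
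*Then a plan of $n$ exchanges leads from $\xi$ to $z$. Its lengths are affine functions of $z$.*

*Proof.* At each step, take the state $s$ with the smallest lead. Choose the length that lowers its leader $a$ to $z(s,a)$. Below, $x_i(s)$ and $L_j(s)$ refer to $\xi$, so $|L_j(s)|\le R^{13}$.

Suppose $s$ has undergone $j-1$ exchanges, where $1\le j\le A-1$. By induction on $j$, its actions, listed in their original order, have the following logits.

- The first $j-1$ equal their entries in $z$, which are within $R$ of $-B$.
- The $j$th is the leader, and its logit is within $R$ of $x_1(s)+\dots+x_j(s)+(j-1)B$.
- The remaining logits are unchanged.

Thus the runner-up has logit $x_{j+1}(s)$, which is at least $R^3$ above any third logit. The lead is at least $R^3$ and lies within $R$ of $L_j(s)+(j-1)B$. After $A-1$ exchanges, the state is *finished*, and its lead is at least $AB-2R$.

Two unfinished states with the same $j$ have leads at least $R^3-2R$ apart. A state that has undergone more exchanges than another has a lead larger by at least $B/2$. Hence, while an unfinished state exists, the current point is $2R^2$-clear. Its active state is the unfinished state with the lexicographically smallest pair $(j,L_j(s))$. This order does not depend on $z$, so the lengths are affine in $z$.

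Each length is positive because a leader's logit is nonnegative. All lengths and logits are $O(AB)=O(R^{15})$. After $n$ exchanges, each row agrees with $z$ in $A-1$ entries, and therefore in all entries. ∎

Given a deterministic policy $\sigma$ and a target $y\in\Theta$, define $z(y)\in\Theta$ by

$$z(y)(s,\sigma(s))-z(y)(s,a)=AB+\ln v^\sigma(s)-\frac{\omega(s,a)}B,\qquad \omega(s,a):=y(s,a)-\frac{\Delta(s,a)}A,\tag{6}$$

for $a\ne\sigma(s)$, with $\Delta$ as in Lemma 2.3.

**Lemma 2.6 (Landing).** *Let $\|y\|\le R$. Then $z(y)$ satisfies (5), even with $R/2$ on the right. If $\|\theta-z(y)\|\le B^{-2}$ and $\eta$ equals $e^{AB}/A$ up to relative error $R^{-50}$, then*
$$\|\theta+\eta\, g(\theta)-y\|\le R^{-10}.$$

*Proof.* Fix $s$ and $a\ne\sigma(s)$, and write $\lambda:=\ln v^\sigma(s)$. By (3), $|\lambda|\le\ln R$ and $|\omega|\le2R$. Equation (6) and the zero row sum give

$$z(y)(s,a)=-B-\lambda/A+O(R/B).\tag{7}$$

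This proves the first claim, and the same expansion holds for $\theta(s,a)$. At $\theta$ we have $\Gamma=AB+\lambda-\omega/B+O(B^{-2})$. By (4),

$$\begin{aligned}\eta\, g(\theta)(s,a)&=e^{\omega/B}\Big(B+\frac{\lambda+\Delta}A+O(R/B)\Big)\big(1+O(B^{-2})\big)\\&=B+\omega+\frac{\lambda+\Delta}A+O(R^2/B).\end{aligned}$$

Adding (7), the new logit is $\omega+\Delta/A+O(R^2/B)=y(s,a)+O(R^{-12})$. By the zero row sum, the error at $\sigma(s)$ is $O(R^{-11})$. ∎

*Proof of Theorem 2.1.* We first show that $\mathrm{sep}_{A-1}(g(\theta_0))>0$ almost everywhere. Let $\mathcal C$ be the set of vectors in $\{-1,0,1\}^A$ with exactly one entry equal to $-1$. Each quantity in the definition of $\mathrm{sep}_k(\xi)$ is the absolute value of a *comparison form*

$$F(\xi)=\langle c,\xi(s,\cdot)\rangle\qquad\text{or}\qquad F(\xi)=\langle c,\xi(s,\cdot)\rangle-\langle c',\xi(s',\cdot)\rangle,$$

where $c,c'\in\mathcal C$ and $s\ne s'$. There are finitely many such forms, and each $F\circ g$ is real analytic.

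Take an $R^2$-clear point of norm at most $R^{16}$, with active state $s$, whose leader $a$ has $c_a=-1$. Lemma 2.3 gives $F(g)/\|g\|\ge1-O(Re^{-R})>0$ at this point. Hence $F\circ g$ is not identically zero, and its zero set is null.

Fix $\theta_0$ outside these null sets and a target $y$. Enlarge $R$ so that it exceeds $\|\theta_0\|$, $\|y\|+1$, and $1/\mathrm{sep}_{A-1}(g(\theta_0))$. Launch with $\eta_0=R^5$. Since (2) gives $\|g(\theta_0)\|\le3R^2$,

$$\|\theta_1\|\le R^8,\qquad \mathrm{sep}_{A-1}(\theta_1)\ge R^4-2R^2\ge R^3.\tag{8}$$

Let $\sigma$ play the actions with the smallest logits in $\theta_1$. For $y'\in\Theta$ with $\|y'-y\|\le1$, execute the sweep from $\theta_1$ to $z(y')$, and then take one step with stepsize $e^{AB}/A$. Call the result $G(y')$.

The lengths are continuous in $y'$ and the gradients are nonzero, so $G$ is continuous. Lemmas 2.4–2.6 give $\|G(y')-y'\|\le R^{-10}$. Thus $y'\mapsto y+y'-G(y')$ maps the closed unit ball around $y$ into itself. By Brouwer's theorem it has a fixed point, at which $G(y')=y$. The number of steps is $1+n+1$. ∎

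### 2.4 The adaptive rule and the proof of Theorem 2.2

Formula (6) needs $v^\sigma$ and $u^\sigma$ before the sweep begins. We insert $S$ extra exchanges so that $\sigma$ is the policy that was just visited, approximately, at the launch.

Set $\delta:=\varepsilon/(10H^2)$ and $M:=\ln(AU/\delta)$. A *random perturbation* of an array adds independent uniform noise from $[-\delta/2,\delta/2]$ to each entry and then centers the rows. Start from a random perturbation of $0$. Repeat the following cycle $K:=\lceil H\ln(2H(1+\ln A)/\varepsilon)\rceil$ times.

1. **Target.** At the current policy $\pi$, put $\tilde u(s,a):=\max\{u^\pi(s,a),\,\max_bu^\pi(s,b)-M\}$. Let $y$ be a random perturbation of $\tilde u$.
2. **Launch.** Take one step with stepsize $R^5$, reaching a point $\xi$. Let $\sigma$ play the leaders of $\xi$. Define $\hat z$ by (6), using $v^{\pi_\xi},u^{\pi_\xi}$ in place of $v^\sigma,u^\sigma$.
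3. **Exchanges.** Number the states $1,\dots,S$. Plan $S$ exchanges, each lowering the leader of the active state $s$ to $-sR^{10}$. Append the sweep to $\hat z$, and execute the whole plan.
4. **Landing.** Take one step with stepsize $e^{AB}/A$.

A cycle consists of $SA+2$ steps of (PG). After initialization, randomness enters only through the stepsizes. Its purpose is to prevent ties, as quantified by the following lemma, proved in Appendix A.2.

**Lemma 2.7 (Ties are unlikely).** *Let $\theta$ be uniform on an axis-parallel cube of side $\delta\le1$ in $\mathbb R^{SA}$ on which all action probabilities are at least $p_0$. For every comparison form $F$ and every $x>0$,*
$$\Pr\big(|F(g(\theta))|\le x\big)=O\bigg(\frac1{\delta p_0}\Big(\frac{xH^4}{\tau\mu_{\min}}\Big)^{1/20}\bigg).$$

*Proof of Theorem 2.2.* Take $R\ge\max\{M+1,2/\delta\}$.

**One cycle reaches its target.** Suppose a cycle starts at $\theta$ with

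$$\|\theta\|\le R,\qquad \mathrm{sep}_1(g(\theta))\ge1/R.\tag{9}$$

As in (8), $\|\xi\|\le R^8$ and $\mathrm{sep}_1(\xi)\ge R^3$. The extra exchange at $s$ changes its sorted logits to

$$x_1+x_2+sR^{10},\quad x_3,\ \dots,\ x_A,\quad-sR^{10}.$$

Its lead then exceeds $R^{10}/2$. The leads of the untouched states are at most $2R^8$ and are pairwise at least $R^3$ apart. Hence these $S$ exchanges form a plan that treats each state once.

Afterwards, the quantities $L_j$ equal $sR^{10}+L_{j+1}(s)$ for $j\le A-2$, and $2sR^{10}$ for $j=A-1$. Here $L_{j+1}(s)$ refers to $\xi$ and has absolute value at most $R^9$. The new point therefore meets the hypotheses of Lemma 2.5, and its smallest logits belong to $\sigma$.

Every lead of $\xi$ is at least $R^3$, so (3) gives $\|\hat z-z(y)\|=O(e^{-R})$. In particular, $\hat z$ satisfies (5). By Lemmas 2.4–2.6, the cycle ends at a point $\theta'$ with $\|\theta'-y\|\le R^{-10}$, and all its iterates have norm at most $R^{16}$.

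**Condition (9) holds in every cycle.** We have $\|\theta'\|\le M+1\le R$. Equations (2) and (3) give $\|g(\theta')-g(y)\|=O(R^{-2})$. Thus (9) holds at $\theta'$ whenever $\mathrm{sep}_1(g(y))\ge2/R$.

Conditional on the past, Lemma 2.7 applies to each target, and to the initialization, with $p_0=\delta/(3A^2U)$. At most $S^2A^4$ comparison forms can occur in $\mathrm{sep}_1$. By a union bound, the failure probability is

$$O\bigg(\frac{KS^2A^4}{\delta p_0}\Big(\frac{H^4}{R\tau\mu_{\min}}\Big)^{1/20}\bigg).$$

This is at most $\alpha$ for a polynomially large $R$.

**Each cycle contracts the error.** Let $\pi$ and $\pi'$ be the policies before and after a cycle. Fix a state and omit it from the notation. Write $\mathrm{Ent}$ for entropy.

Up to a shift, the logits of $\pi'$ are within $\delta$ of $\tilde u$, so $\mathrm{KL}(\pi'\,\|\,\mathrm{softmax}(\tilde u))\le2\delta$. An action at which $\tilde u\ne u^\pi$ has probability at most $e^{2\delta-M}\le3\delta/(AU)$ under $\pi'$, and $0\le\tilde u-u^\pi\le U$. Therefore

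$$\langle\pi',u^\pi\rangle+\mathrm{Ent}(\pi')\ \ge\ \ln\sum_ae^{\tilde u(a)}-2\delta-3\delta\ \ge\ \ln\sum_ae^{u^\pi(a)}-5\delta.\tag{10}$$

Define the Bellman operators

$$\mathcal T^{\pi'}V:=\langle\pi',r+\gamma PV\rangle+\tau\,\mathrm{Ent}(\pi'),\qquad \mathcal TV:=\max_{\pi'}\mathcal T^{\pi'}V.$$

They are monotone $\gamma$-contractions with fixed points $V^{\pi'}$ and $V^*$. Multiplying (10) by $\tau\le1$ gives

$$\mathcal T^{\pi'}V^\pi\ge\mathcal TV^\pi-5\delta\ge V^\pi-5\delta.$$

Iterating $\mathcal T^{\pi'}$ yields $V^{\pi'}\ge V^\pi-5H\delta$. Applying it once more yields $V^{\pi'}\ge\mathcal TV^\pi-5H\delta$. Hence

$$\|V^*-V^{\pi'}\|\le\gamma\|V^*-V^\pi\|+5H\delta.$$

After $K$ cycles, the error is at most $\gamma^KH(1+\ln A)+5H^2\delta\le\varepsilon$. ∎

## 3 Lower Bounds

We now show that the number of steps in Theorem 2.1 is nearly optimal, and that long steps can be indispensable. Both proofs are in Appendix B.

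### 3.1 A lower bound for arbitrary stepsizes

**Theorem 3.1 (Exact termination needs $n$ steps).** *Under Assumption 1.1, consider any MDP in which every action leaves the state unchanged. For almost every $\theta_0\in\Theta$, no sequence of fewer than $n$ real stepsizes takes (PG) to $\pi^*$.*

Together with Theorem 2.1, this places the worst-case number of steps for exact termination from a generic initialization between $S(A-1)$ and $S(A-1)+2$. The bound allows the stepsizes to be negative and to depend on both the MDP and $\theta_0$.

### 3.2 A lower bound for short steps

We model imprecision as follows. A rule proposes $\bar\eta_t\ge0$ with full knowledge of the MDP and the past. The stepsize actually used is $\bar\eta_t(1+\nu W_t)$, where the $W_t$ are independent and uniform on $[-1,1]$.

**Theorem 3.2 (Short versus long steps).** *Let $S\ge2$, $0<\nu\le1/2$, $\kappa:=64\ln(9S/\nu)$, and $\tau:=1/(2S\kappa)$. There are an MDP with $S$ states, two actions, and uniform $\mu$, and an initialization with $\|\theta_0\|\le1/\tau$, for which the following hold.*

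1. *Suppose a rule always satisfies $\bar\eta_t\|g(\theta_t)\|\le1$. With probability at least $4/5$, it has $\|V^*-V^{\pi_{\theta_t}}\|\ge1/2$ for all $t\le4^{S-1}/10$.*
2. *The rule $\bar\eta_t=3/(\tau\|g(\theta_t)\|)$ achieves $\|V^*-V^{\pi_{\theta_S}}\|\le2e^{-\kappa}$.*

Unlike Theorem 2.2, this separation uses an initialization far from the uniform policy.

## 4 Extensions

The proof of Theorem 2.1 uses only the form (2), the bounds (3), and analyticity. It does not even require $g$ to be a gradient.

**Assumption 4.1.** The vector field $g$ is real analytic on $\Theta$ and has the form (2). The maps $\pi\mapsto v^\pi$ and $\pi\mapsto u^\pi$ are $1/2$-Hölder on the closed product of $S$ simplices, and $v^\pi>0$ there.

**Theorem 4.2 (General vector fields).** *Under Assumption 4.1, for almost every $\theta_0\in\Theta$ and every $y\in\Theta$, there are positive stepsizes for which $\theta_{t+1}=\theta_t+\eta_tg(\theta_t)$ satisfies $\theta_{n+2}=y$.*

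*Proof.* Adding a constant to $u$ does not change (2). By compactness, (3) then holds for all large $R$. The argument of Section 2.3 applies unchanged. ∎

**Example.** Assumption 4.1 holds in the following cases.

1. Let $g$ be the gradient of $f(\pi_\theta)+\tau\sum_s\mathrm{Ent}(\pi_\theta(\cdot|s))$, where $f$ is analytic on a neighborhood of the product of simplices. Here $v=\tau$ and $u=\nabla f/\tau$. This includes the discounted value of a memoryless policy under partial observation.
2. In a discounted Markov game with $N$ players, $A$ actions per player, and $\mu_{\min}>0$, let each player ascend its own entropy-regularized value with a common stepsize. With the others fixed, each player faces an MDP, so (2) holds with one row per player and state. Any fully mixed profile, including a regularized equilibrium, is reachable in $NS(A-1)+2$ steps.

Theorem 4.2 asserts that the stepsizes exist. It does not make computing a maximizer or an equilibrium easier.

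## 5 Conclusion

The scalar stepsize of entropy-regularized softmax PG suffices to steer all of its logits. This gives exact termination within two steps of the best possible count, and an explicit rule whose iteration complexity is polynomial and independent of the temperature.

The rule relies on exact gradients and exponentially large stepsizes, and it is not intended as a practical method. Whether a monotone rule can achieve a polynomial bound from the uniform policy remains open.

## A Missing Proofs for Section 2

### A.1 Proof of (3)

The first two bounds follow from $\mu_{\min}\le D^\pi\le H$ and $0\le Q^\pi\le\tau U$.

Let $\rho:=\mathrm{dist}(\pi,\pi')\le2$, and let $P_\pi$ be the state transition matrix of $\pi$. Since $(D^\pi)^\top=\mu^\top(I-\gamma P_\pi)^{-1}$, the resolvent identity gives $\|D^\pi-D^{\pi'}\|\le H^2\rho$.

On $(0,1]$ we have $|1+\ln p|\le p^{-1/2}$, so $|p\ln p-q\ln q|\le2\sqrt{|p-q|}$. Hence the entropies of $\pi$ and $\pi'$ at any state differ by at most $2\sqrt{A\rho}$. Subtracting the Bellman equations gives

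$$V^\pi-V^{\pi'}=(I-\gamma P_\pi)^{-1}\big[\langle\pi-\pi',Q^{\pi'}\rangle+\tau\,\mathrm{Ent}(\pi)-\tau\,\mathrm{Ent}(\pi')\big],$$

where the bracket is evaluated state by state. Thus $\|u^\pi-u^{\pi'}\|\le H(U\rho+2\sqrt{A\rho})=O(R^2\sqrt\rho)$. ∎

### A.2 Proof of Lemma 2.7

We use a Remez-type inequality. Let $\mathcal E$ be the space of functions

$$f(p)=P_0(p)+P_1(p)\ln p+P_2(p)\ln(1-p),\qquad 0<p<1,$$

where the $P_i$ are polynomials of degree at most two and $P_1(0)=P_2(1)=0$. Let $[f]$ be the largest absolute value of their coefficients. Each $f\in\mathcal E$ extends continuously to $[0,1]$, and $\sup|f|=O([f])$.

**Lemma A.1.** *For nonzero $f\in\mathcal E$, the set $\{p:|f(p)|\le x\}$ has measure $O\big((x/[f])^{1/10}\big)$.*

*Proof.* Let its measure be $m>0$. A maximal $(m/50)$-separated subset has at least $24$ points. Split $24$ of them into six consecutive groups of four. The third divided difference of $f$ on each group is $O(x/m^3)$. By the mean value theorem, $f'''=O(x/m^3)$ at six points that are pairwise at least $m/50$ apart.

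The function $p^3(1-p)^3f'''(p)$ is a polynomial of degree at most five. By Lagrange interpolation, its coefficients are $O(x/m^8)$.

This polynomial depends linearly on $(P_1,P_2)$, and the dependence is injective. Indeed, if it vanishes then $f$ is a polynomial, and smoothness at $0$ and $1$ forces $P_1=P_2=0$. So the coefficients of $P_1$ and $P_2$ are $O(x/m^8)$.

It follows that $P_0=O(x/m^8)$ at three separated points. Interpolating again gives $[f]=O(x/m^{10})$. ∎

*Proof of Lemma 2.7.* Let $a$ be the action with $c_a=-1$, and condition on all logits except $\theta(s,a)$. Then $\pi(\cdot|s)=p\,e_a+(1-p)\bar\pi$ for a fixed distribution $\bar\pi$ on the other actions. Since $dp/d\theta(s,a)=p(1-p)\ge p_0/2$, the density of $p$ is at most $2/(\delta p_0)$.

**Dependence on $p$.** Let $\chi(p):=1/[(I-\gamma P_\pi)^{-1}]_{ss}\in[1/H,1]$. Only row $s$ of $I-\gamma P_\pi$ depends on $p$, and it does so affinely. By Cramer's rule, $\chi$ and the entries of $\chi\,(I-\gamma P_\pi)^{-1}$ are affine in $p$, and column $s$ of this matrix is constant.

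Consequently, $\chi D^\pi(s)$ is constant and the other entries of $\chi D^\pi$ are affine. Each entry of $\chi V^\pi$ and $\chi Q^\pi$ is an affine function plus a multiple of $p\ln p+(1-p)\ln(1-p)$. By (1), every entry of $\chi^2g$ belongs to $\mathcal E$.

**Forms involving one state.** By the zero row sum, $F(g)=\sum_{b\ne a}(c_b+1)g(s,b)$. As $p\to1$, equation (1) gives

$$F(g)=\tau D^\pi(s)\Big(\sum_{b\ne a}(c_b+1)\bar\pi(b)\Big)(1-p)\ln\frac1{1-p}+O_\theta(1-p),$$

where the last constant may depend on everything held fixed. The sum is at least one. Thus $f:=\chi^2F(g)$ has $|P_2'(1)|\ge\tau\mu_{\min}/H^2$, and $[f]\ge\tau\mu_{\min}/(3H^2)$. Lemma A.1 yields

$$\Pr(|F(g)|\le x)=O\bigg(\frac1{\delta p_0}\Big(\frac{xH^2}{\tau\mu_{\min}}\Big)^{1/10}\bigg).\tag{11}$$

This implies the claimed bound, which is trivial when $xH^4>\tau\mu_{\min}$. The argument also applies to expression (1) when the policy at another state is deterministic.

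**Forms involving two states.** Let $Y$ be the value of $\langle c',g(s',\cdot)\rangle$ when $\pi(\cdot|s)$ is replaced by $e_a$. Then $Y$ does not depend on $\theta(s,a)$, and it obeys (11).

As $p\to1$, the row $g(s,\cdot)$ tends to zero, so $f=\chi^2F(g)$ tends to $-\chi(1)^2Y$. Hence $[f]=\Omega(|Y|/H^2)$. Splitting according to whether $|Y|\le x'$, we obtain

$$\Pr(|F(g)|\le x)=O\bigg(\frac1{\delta p_0}\Big[\Big(\frac{x'H^2}{\tau\mu_{\min}}\Big)^{1/10}+\Big(\frac{xH^2}{x'}\Big)^{1/10}\Big]\bigg).$$

Take $x'=\sqrt{x\tau\mu_{\min}}$. ∎

## B Missing Proofs for Section 3

### B.1 Proof of Theorem 3.1

The proof counts dimensions. We must exclude the possibility that one step collapses a curve to a point. We use two known results.

- **O-minimality** (Wilkie, 1996; van den Dries and Miller, 1994; van den Dries, 1998). Every set first-order definable in $(\mathbb R,+,\cdot,<,\exp)$ is a finite union of connected analytic manifolds. Definable maps do not increase dimension, and they preserve it if their fibers are finite.
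- **Ax's theorem** (Ax, 1971). If $k\ge1$ and $f_1,\dots,f_k\in t\,\mathbb C[[t]]$ are linearly independent over $\mathbb Q$, then $\mathbb C(f_1,\dots,f_k,e^{f_1},\dots,e^{f_k})$ has transcendence degree at least $k+1$ over $\mathbb C$.

**Each map $\Phi_\eta(\theta):=\theta+\eta g(\theta)$ has finite fibers.** The rows evolve separately, so fix one state. Put $\rho_a:=r(s,a)/\tau$ and $\beta:=\eta\tau H\mu(s)$. We may assume $\beta\ne0$. By (2), the fiber over $y$ is given by

$$\theta_a-y_a=\beta\,\pi_a(\theta_a-\rho_a-m),\qquad m:=\sum_b\pi_b(\theta_b-\rho_b).\tag{12}$$

If this fiber is infinite, it contains a nonconstant analytic arc $\theta(t)$. Choose a $\mathbb Q$-basis $f_1,\dots,f_k$ of the span of the functions $(\theta_a-\theta_b)(t)-(\theta_a-\theta_b)(0)$ from among these functions. Since the row sums to zero, $k\ge1$ and every $\theta_a$ lies in $\mathbb F:=\mathbb C(f_1,\dots,f_k)$.

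We claim that every $\pi_a$ is algebraic over $\mathbb F$. Let $I$ be the set of actions for which $\theta_a-\rho_a-m$ vanishes identically.

- Suppose $I$ is empty. Then (12) gives $\sum_a(\theta_a-y_a)/(\theta_a-\rho_a-m)=\beta$. As a rational function of $m$, the left side vanishes at infinity, so this equation is nontrivial. Hence $m$ is algebraic over $\mathbb F$, and by (12) so is each $\pi_a$.
- Suppose $I$ is nonempty. For $a\in I$, equation (12) gives $\theta_a=y_a$, so $m$ is constant. Then $\pi_a\in\mathbb F$ for $a\notin I$. The remaining probabilities have constant positive ratios and sum to $1-\sum_{a\notin I}\pi_a$, so they also lie in $\mathbb F$.

Each $e^{f_i}$ is a constant multiple of some $\pi_a/\pi_b$. The field in Ax's theorem therefore has transcendence degree at most $k$, a contradiction.

**Counting dimensions.** Let $Z_t$ be the definable set of points from which the optimum is reachable in $t$ steps. The set $Z_0$ is a single point.

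The map $(\theta,\eta)\mapsto(\Phi_\eta(\theta),\eta)$ has finite fibers, so the preimage of $Z_t\times\mathbb R$ has dimension at most $\dim Z_t+1$. Its projection onto $\theta$ is $Z_{t+1}$. By induction, $\dim Z_t\le t$, and $Z_t$ is null for $t<n$. ∎

### B.2 Proof of Theorem 3.2

Let $\gamma=0$, $m:=S-1$, and $X:=1/\tau=2S\kappa$. Index the states by $0,\dots,m$, and put $x_i:=\theta(i,1)-\theta(i,2)$. Action $2$ has reward zero. Action $1$ has reward $\tau x_i^*$, where $x_0^*:=X$ and $x_i^*:=i\kappa$ for $i\ge1$. Initialize $x_0=-X$ and $x_i=i\kappa-1$ for $i\ge1$.

With $e_i:=x_i-x_i^*$, $h_t:=2\tau\bar\eta_t/S$, and $\varphi(x):=e^x/(1+e^x)^2$, the update is

$$e_i\leftarrow\big(1-h_t\varphi(x_i)(1+\nu W_t)\big)e_i,\qquad \tfrac14e^{-|x|}\le\varphi(x)\le e^{-|x|}.\tag{13}$$

**Short steps.** Each $x_i$ moves in the direction of $x_i^*$ by at most $3$. Thus, for $i\ge1$, we always have $|e_i|\le3$ and $|\ln\varphi(x_i)+i\kappa|\le5$.

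Let $\psi(w):=\mathbb E\ln|1-w(1+\nu W)|$ and $b:=\ln(9/\nu)$. Then

$$\psi(w)\ge-3w\ \ (0\le w\le\tfrac13),\qquad \psi(w)\ge\ln\frac w4\ \ (w\ge4),\qquad \psi(w)\ge-b\ \ (w\ge0).$$

The first two bounds hold pointwise in $W$. The third follows from the first when $w\le1/3$. Otherwise, it follows because the average of $\ln|\cdot|$ over an interval of half-length $w\nu$ is at least $\ln(w\nu)-1$.

Define the *level* of step $t$ as the integer nearest to $\ln(h_t)/\kappa$, truncated to $\{1,\dots,m+1\}$. By (13), a step of level $j$ changes $\ln|e_i|$, for $1\le i\le m$, in conditional expectation by at least

$$\kappa/4\quad\text{if }j>i,\qquad\qquad-b\,8^{j-i}\quad\text{if }j\le i.$$

Let $T:=\lfloor4^m/10\rfloor$, and let $N_j$ be the expected number of steps of level $j$ among the first $T$. The process $\ln|e_i|$ starts at zero and never exceeds $\ln3$, and its increments have integrable negative parts. Therefore

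$$\ln3\ge\frac\kappa4N_{i+1}-b\sum_{j\le i}8^{j-i}N_j.$$

Since $\kappa\ge64b\ge64\ln18$, this gives

$$N_{i+1}\le\frac1{16}\sum_{j\le i}8^{j-i}N_j+\frac1{40}.$$

Starting from $N_1\le T$, induction yields $N_i\le4^{1-i}T+1/30$. In particular, $N_{m+1}<1/5$. With probability at least $4/5$, all of the first $T$ steps thus have $h_t\le e^{(m+1/2)\kappa}\le e^{X/2}$.

On this event, as long as $x_0\le1-X$, each step increases $x_0$ by at most $9Xe^{-X/2}$. The total over $T$ steps is less than one, so $x_0\le1-X$ throughout. The value of state $0$ is then at most $e^{1-X}+\tau\ln2\le1/2$, whereas its optimal value is at least $1$.

**Long steps.** At each step, the state with the largest $\varphi(x_i)|e_i|$ moves by an amount in $[3X,9X]$. We show by induction that the states make these moves in the order $1,\dots,m,0$, and that all other movements of any one state total at most $1/2$.

Under the induction hypothesis, (13) gives the following bounds on $\varphi(x_i)|e_i|$.

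- For a waiting state $i\ge1$, it lies in $[e^{-i\kappa}/8,\ e^{1-i\kappa}]$.
- For state $0$ while it waits, it lies in $[Xe^{-X}/4,\ 4Xe^{-X}]$.
- A state that has made its move has $x_i\ge2X-1$ and $|e_i|\le10X$, so the quantity is at most $10Xe^{1-2X}$.

The next state in the order therefore dominates every other state by a factor of at least $e^\kappa/30$. It moves upward, since its $e_i$ is negative. Every other state moves by at most $270Xe^{-\kappa}\le1/(2S)$, which completes the induction.

After $S$ steps, every $x_i$ is at least $2X-1$. The error at state $i$ is then at most $\tau\ln(1+e^{-x_i^*})+e^{1-2X}\le2e^{-\kappa}$. ∎
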